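# On the Number of Bandwidths at Which Kernel Estimates of the Mode Become Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a kernel density estimate may be computed from one sample at several bandwidths. We ask how many bandwidths are needed before these modes determine the sample. The kernel is normal, and the sample consists of $n\ge 3$ points of $\mathbf R^d$. In every dimension, the modes at any $n+1$ distinct bandwidths are shown to determine almost every sample of size $n$, up to order. They therefore form a sufficient statistic for the family of all densities. The bandwidths may be fixed, or may be fixed multiples of a semialgebraic scale statistic, such as the standard deviation, whose value need not be reported. Fewer than $n$ such bandwidths never suffice. For fixed bandwidths and $n\ge7$, neither do $n$, so the threshold is exactly $n+1$.

*Key words and phrases.* Kernel density estimates, mode, sufficiency, data-dependent bandwidth, Ax–Schanuel theorem.

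## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbf R^d$. Throughout, $K$ is the standard normal density and

$$\hat f_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).\tag{1.1}$$

The sample mode $\hat\theta_{n,h}$ is the lexicographically smallest maximizer of (1.1).

Parzen [8] and Eddy [5] studied $\hat\theta_{n,h}$ along a single sequence of bandwidths. To allow scale-equivariant bandwidths, Romano [10] treated it as a stochastic process indexed by $h$. His Gaussian limit depends on $f$ only through its value and its second and third derivatives at the mode. We consider a finite-sample question about the same process. How much of the sample is retained by

$$T=(\hat\theta_{n,h_1},\dots,\hat\theta_{n,h_m})\,?\tag{1.2}$$

Every coordinate of $T$ is a local summary of the data, and all of them estimate the same parameter. Nevertheless, $T$ retains the whole sample as soon as $m=n+1$, provided that $n\ge3$ and the bandwidths are distinct. This is so however small or close together they are.

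Following modes across bandwidths is a familiar exploratory device; see [4] and [6]. The closest earlier uniqueness results known to us concern zero crossings of a signal under Gaussian smoothing. Yuille and Poggio [15] recover almost all signals with a polynomial representation from their zero-crossing contours. Allen and Kon [1] recover an exponentially decaying function on the line, up to a factor, from all zeros of its smoothed second derivative along a sequence of scales with a nonzero limit point. These results use infinitely many scales. Sontag [11] showed that $2r+1$ generic experiments reveal as much about an analytic model with $r$ parameters as all experiments do. A count of that kind would presuppose identifiability from the whole process, and would lead to $2nd+1$ generic bandwidths. Here identifiability is proved from one point at each of $n+1$ arbitrary bandwidths.

Our main tool is the theorem of Ax [3] on the transcendence of exponentials. It was recently used to show that a Gaussian mixture has finitely many critical points. Okuno [7] credits that idea to Wang and extends it; see also [2] for the finiteness of the number of modes. Step 1 of Proposition 4.1 is an argument of the same type. The description of critical points by weights, as in (2.1), underlies the ridgeline of Ray and Lindsay [9]. The new ingredients are the algebraic independence of the weights belonging to different bandwidths, and a rigidity property of two systems of such weights.

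Section 2 gives the reconstruction results, for fixed and random bandwidths. Section 3 gives lower bounds on the number of bandwidths. Section 4 contains the proofs, and Section 5 collects the cited theorems and two algebraic propositions. For fixed bandwidths, the results combine as follows.

**THEOREM 1.1.** *Let $d\ge1$ and $n\ge7$, and let $0<h_1<\dots<h_m$ be fixed. The statistic* (1.2), *computed with the normal kernel, is sufficient for the family of all densities on $\mathbf R^d$ if and only if $m\ge n+1$.*

**REMARKS.** 1. The threshold depends neither on the dimension nor on the bandwidths. In particular, the theorem applies to the bandwidths $b_jn^{-1/7}$ of [10].

2. The restrictions to $n\ge7$ and to fixed bandwidths are needed only to exclude $m=n$. The other cases are proved under assumption (A) below.

## 2. Reconstruction results

Write $x=(x_1,\dots,x_n)$ for a sample and put $N=nd$. Null sets refer to Lebesgue measure on $\mathbf R^N$. A function is semialgebraic if its graph is a Boolean combination of finitely many polynomial equations and inequalities. We make the following assumption.

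(A) The sample size is $n\ge3$. The bandwidths are $h_j=b_jS(x)$, where $0<b_1<\dots<b_m$ are known constants. The known function $S\ge0$ is semialgebraic, invariant under rearrangement of the sample, and positive almost everywhere.

Only samples with $S>0$ are considered. Call $t=(t_1,\dots,t_m)$ *critical for* $x$ if, for each $j$, the estimate (1.1) computed from $x$ with bandwidth $b_jS(x)$ has zero gradient at $t_j$. With $\beta_j=1/(2b_j^2)$, this means

$$t_j=\sum_{i=1}^nw_{ij}x_i,\qquad w_{ij}=\frac{E_{ij}}{\sum_kE_{kj}},\qquad E_{ij}=e^{\lambda_{ij}},\tag{2.1}$$

where

$$\lambda_{ij}=\beta_j\,\frac{|x_1-t_j|^2-|x_i-t_j|^2}{S(x)^2}.\tag{2.2}$$

Thus $E_{1j}=1$. The vector $T(x)$ of sample modes is critical for $x$.

**THEOREM 2.1.** *Assume* (A). *The following hold for almost every $x$ and every $t$ that is critical for $x$.*

(i) *If $m\ge n+1$, the only samples of size $n$ for which $t$ is critical are the rearrangements of $x$.*

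(ii) *If $m=n$, then $t$ is critical for only finitely many samples of size $n$.*

**COROLLARY 2.1.** *Assume* (A) *and $m\ge n+1$.*

(i) *$T$ is sufficient for the family of all densities on $\mathbf R^d$.*

(ii) *For almost every $x$ there are $\delta>0$ and $C<\infty$ such that every sample $y$ of size $n$ with $|T(y)-T(x)|<\delta$ has a rearrangement within distance $C|T(y)-T(x)|$ of $x$.*

**REMARK 2.1.** In Theorem 2.1, each $t_j$ may be any local mode, antimode or saddle point. One need not know which was reported.

**REMARK 2.2.** An exceptional set is unavoidable. If a sample is symmetric about a point, its mode is that point at all large bandwidths. Every sample of size 2 is symmetric, so the condition $n\ge3$ is also needed.

### Discussion

2.1. *The bandwidths.* Assumption (A) covers constant $S$, the standard deviation, the range, the interquartile range, the median absolute deviation and minima of multiples of these. A competing sample $y$ uses its own scale $S(y)$, which is not assumed to equal $S(x)$.

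2.2. *The kernel.* Some restriction on the kernel is necessary. Suppose it is continuous with compact support and the bandwidths are fixed. If two observations are close together, then a third observation that is far from all others can be moved without changing any mode. No finite $m$ then suffices. We do not know whether Theorem 2.1 holds for other analytic kernels, such as the Cauchy kernel.

2.3. *Precision.* Corollary 2.1(ii) shows that sufficiently accurate modes give an accurate reconstruction. The constants depend on the sample, however, and a distant observation has an exponentially small effect on $T$. No uniform stability or efficient algorithm is claimed.

## 3. Lower bounds for the number of bandwidths

Say that $T$ *determines the sample* if there is a null set outside which $T(x)=T(y)$ implies that $y$ is a rearrangement of $x$. This is necessary for sufficiency, as is checked in Section 4.

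When $m<n$, there are fewer equations than unknowns. When $m=n$, counting does not decide the matter: by Proposition 4.2, the modes are local coordinates near almost every sample. The obstruction is global.

**THEOREM 3.1.** *Assume* (A). *Then $T$ does not determine the sample if either*

(i) *$m\le n-1$, or*

(ii) *$m=n\ge7$ and $S$ is constant.*

**REMARK 3.1.** The proof of (ii) uses two distant clusters, one of which carries the mode only at the largest bandwidth. Its outermost observation is essentially seen only through its pull on that mode. The normal kernel exerts the same pull from two different distances, and this produces two open sets of samples with the same modes.

**REMARK 3.2.** We leave the case $m=n$ open when $3\le n\le6$ or $S$ is not constant.

## 4. Proofs

"Definable" has the meaning given in Theorem 5.2. The rank of an analytic map is the maximal rank of its Jacobian.

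**PROOF OF THEOREM 1.1.** Sufficiency for $m\ge n+1$ is Corollary 2.1(i). Conversely, suppose $T$ is sufficient. Fix a positive density $f_0$ and a bounded Borel function $\varphi$. The factorization theorem, applied to $f_0$ and the density proportional to $f_0e^\varphi$, shows that $\sum_i\varphi(x_i)$ is almost everywhere a function of $T$. Letting $\varphi$ range over the indicators of rational boxes shows that $T$ determines the sample. Theorem 3.1 then gives $m\ge n+1$. □

The proof of Theorem 2.1 requires two propositions. A *branch* is a real-analytic map $u\mapsto(x(u),t(u))$ on an open Euclidean ball such that $t(u)$ is critical for $x(u)$ and $S(x(u))$ is analytic. Along a branch, all quantities in (2.1) and (2.2) are regarded as elements of the field of quotients of analytic functions of $u$.

In this field, $S$ is algebraic over $\mathbf C(x)$. Indeed, for every sample $x$, one of the finitely many polynomials $P$ describing the graph of $S$ satisfies $P(x,S(x))=0$ and $P(x,\cdot)\not\equiv0$, since otherwise the graph would contain a vertical segment. One such $P$ serves on a set of $u$ of positive measure, and the equation then holds identically.

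We also use the following construction. Finitely many real-analytic functions $\lambda$ generate, modulo constants, a free abelian group. Choose integer combinations $\eta_1,\dots,\eta_r$ of them that form a basis, and put $z_k=e^{\eta_k}$. Each $e^\lambda$ then has the form $cz^a$ with $c>0$ and $a\in\mathbf Z^r$. Call $z$ a *monomial basis* for the functions $\lambda$.

**PROPOSITION 4.1.** *Assume* (A). *Every branch has rank at most $N$. If its rank is $N$, then the coordinates of $x$ and the functions $E_{ij}$, $2\le i\le n$, $1\le j\le m$, are algebraically independent over $\mathbf C$.*

**PROOF.** *Step 1.* Let $z=(z_1,\dots,z_r)$ be a monomial basis for the $\lambda_{ij}$, and write $E_{ij}=c_{ij}z^{a_{ij}}$. By (2.1), the coordinates of $t$ belong to $\mathbf C(x,z)$. By (2.2), each $\eta_k$ is algebraic over this field. If the branch has rank $\rho$, Corollary 5.1 gives

$$r+\rho\le\operatorname{trdeg}_{\mathbf C}\mathbf C(x,z)\le r+N.$$

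Hence $\rho\le N$. Assume from now on that $\rho=N$. Then $x$ and $z$ are algebraically independent. It remains to show that the vectors $a_{ij}$, $i\ge2$, are linearly independent.

Let $\mathcal L$ be the space of real $n\times m$ matrices

$$(a_{ij}\cdot\zeta+\kappa_j)_{i,j},\qquad\zeta\in\mathbf R^r,\ \kappa\in\mathbf R^m.$$

Its orthogonal complement is spanned by the integer matrices $\nu$ that have zero column sums and satisfy $\sum\nu_{ij}a_{ij}=0$. Since $a_{1j}=0$, it suffices to prove that $\mathcal L$ contains every matrix.

*Step 2.* For each such $\nu$, the sum $\sum\nu_{ij}\lambda_{ij}$ is a constant $c$. Regarding $w_{ij}$ as a rational function of $z$, we obtain

$$\sum_{i,j}\nu_{ij}\beta_j\Big\{2\sum_kw_{kj}(z)\,x_i\cdot x_k-|x_i|^2\Big\}=cS^2.\tag{4.1}$$

The right side is algebraic over $\mathbf C(x)$, and $\mathbf C(x)$ is algebraically closed in the purely transcendental extension $\mathbf C(x,z)$. So the left side, as a polynomial in $x$, has coefficients free of $z$. The coefficient of the square of a coordinate of $x_i$ shows that $\sum_j\nu_{ij}\beta_jw_{ij}(z)$ is constant in $z$.

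Fix $i$. Let $V_i$ be the space of $v\in\mathbf R^m$ such that the matrix with $i$th row $v$ and all other rows zero lies in $\mathcal L$. We have shown that

$$\big(\beta_j[w_{ij}(z)-w_{ij}(z')]\big)_{j\le m}\in V_i\qquad\text{for all }z,z'\in(0,\infty)^r.\tag{4.2}$$

Let $\Lambda(s)=1/(1+e^{-s})$, and write $w_{ij}(1,\dots,1)=\Lambda(\ell_j)$. If $v\in V_i$, the definition of $\mathcal L$ gives a $\zeta$ with $w_{ij}(e^\zeta)=\Lambda(\ell_j+v_j)$ for every $j$. By (4.2), $V_i$ satisfies the hypothesis of Proposition 5.1. It is therefore spanned by coordinate vectors.

Using (4.2) again, if $w_{ij}(z)$ is not constant, then the matrix unit in position $(i,j)$ belongs to $\mathcal L$. Moving $\log z$ in the corresponding direction changes every weight in column $j$. Consequently, if any weight in column $j$ is nonconstant, all matrix units of that column belong to $\mathcal L$.

*Step 3.* Suppose that the weights in some column $j$ are constants $w_1,\dots,w_n>0$. Then $\lambda_{2j}$ and $\lambda_{3j}$ are constant, so some nontrivial real linear combination of them vanishes. Thus there is $\gamma\in\mathbf R^n\setminus\{0\}$ with $\sum\gamma_i=0$ and

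$$\sum_i\gamma_i\Big|x_i-\sum_kw_kx_k\Big|^2=0.$$

This is a polynomial identity in $x$. Its mixed terms give $\gamma_i/w_i=-\gamma_k/w_k$ for all $i\ne k$. Since $n\ge3$, this forces $\gamma=0$, a contradiction. By Step 2, $\mathcal L$ contains every matrix. □

**PROPOSITION 4.2.** *Assume* (A) *and $m\ge n$. Along any branch parametrized by $x$ itself, the map $x\mapsto(t_1,\dots,t_n)$ has rank $N$.*

**PROOF.** Let $\dot x$ be a direction in which the derivatives of $t_1,\dots,t_n$ vanish, and put $r_{ij}=x_i-t_j$. Differentiating $\sum_ir_{ij}\exp(-\beta_j|r_{ij}|^2/S^2)=0$ gives

$$\sum_iw_{ij}\Big\{\dot x_i-\beta_j\big[2S^{-2}r_{ij}\cdot\dot x_i+|r_{ij}|^2\,\nabla(S^{-2})\cdot\dot x\big]r_{ij}\Big\}=0,\qquad j\le n.\tag{4.3}$$

Substitute $t_j=\sum_kw_{kj}x_k$ and $w_{1j}=1-\sum_{i\ge2}w_{ij}$. The determinant of this $N\times N$ system becomes a polynomial in the $w_{ij}$, $i\ge2$, with coefficients algebraic over $\mathbf C(x)$. At the formal values $w_{ij}=1_{\{i=j\}}$, the system reads $\dot x_j=0$, so the polynomial is not zero. By Proposition 4.1, the actual weights $w_{ij}$, $i\ge2$, are algebraically independent over $\mathbf C(x)$. Hence (4.3) is nonsingular at almost every point of the branch. □

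**PROOF OF THEOREM 2.1.** (i) We may take $m=n+1$. The set of $x$ for which the assertion fails is definable. Suppose it is not null. By Theorem 5.2, there are analytic functions $t(x)$ and $y(x)$ on a ball such that $(x,t)$ and $(y,t)$ are branches, and $y(x)$ is never a rearrangement of $x$.

By Proposition 4.2, $t$ has rank $N$. Both branches therefore have rank $N$, and Proposition 4.1 applies to both. Let $E,W$ and $E',W'$ be their $n\times(n+1)$ matrices of exponentials and weights. In particular, $W$ and $W'$ have rank $n$.

Choose one monomial basis $z=(z_1,\dots,z_r)$ for the exponents of both branches together. We have

$$\sum_iw_{ij}x_i=t_j=\sum_iw'_{ij}y_i,\qquad j\le n+1.\tag{4.4}$$

Since $W'$ has rank $n$, the coordinates of $y$ belong to $\mathbf C(x,z)$. All the exponents are thus algebraic over $\mathbf C(x,z)$. By Corollary 5.1, $x$ and $z$ are algebraically independent.

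Let $\mu\in\mathbf C(z)^{n+1}$ span the kernel of $W'$. Multiplying (4.4) by $\mu_j$ and summing gives $\sum_i(W\mu)_ix_i=0$. Algebraic independence forces $W\mu=0$. So $W$ and $W'$ have the same kernel.

By Proposition 5.2, there is a permutation $\pi$ with $w'_{ij}=w_{\pi(i)j}$ for all $i,j$. Now (4.4) and the rank of $W$ give $y_i=x_{\pi(i)}$. This is a contradiction.

(ii) The definable set $\mathcal C=\{(y,t):t\text{ is critical for }y\}$ has dimension at most $N$, by Proposition 4.1 and Theorem 5.2. If (ii) failed, there would be a definable branch $(x,t(x))$ on which every $t(x)$ is critical for infinitely many samples. By Proposition 4.2, these values of $t$ form a set of dimension $N$. Each has a fibre of positive dimension in $\mathcal C$, so $\dim\mathcal C\ge N+1$, a contradiction. □

**PROOF OF COROLLARY 2.1.** (i) The definable map $T$ has a definable, hence Borel, right inverse $g$ on its range. By Theorem 2.1, $g(T(x))$ is a rearrangement of $x$ almost everywhere. Every likelihood $\prod f(x_i)$ is therefore almost everywhere a function of $T$.

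(ii) By Theorem 5.2 and Proposition 4.2, $T$ is an analytic immersion near almost every point. So the preimage of a definable set of dimension less than $N$ is null.

For a rational ball $U\subset\mathbf R^N$, let $F$ be the image under $T$ of the samples having no rearrangement in $U$. For almost every $x\in U$, Theorem 2.1 gives $T(x)\notin F$. Since $\dim(\bar F\setminus F)<N$, we even have $T(x)\notin\bar F$ for almost every $x\in U$. There are only countably many such balls, and almost every $x$ lies in one on which $T$ is bi-Lipschitz. The assertion follows. □

**PROOF OF THEOREM 3.1.** (i) Choose a ball, containing no two rearrangements of a sample, on which $T$ is analytic with constant rank. This rank is at most $md<N$. By the constant rank theorem and Fubini's theorem, $T$ is not injective on any subset of the ball with positive measure.

(ii) Rescale so that $h_n=1$. Put $s_j=h_j^{-2}$, so that $s_1>\dots>s_n=1$, and let

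$$\psi_j(v)=ve^{-s_j|v|^2/2},\qquad\psi_j'(v)=(I-s_jvv^{\mathsf T})e^{-s_j|v|^2/2}.$$

For a finite configuration $C$, let $H_j(C)$ be the maximum over $t$ of $\sum_{c\in C}e^{-s_j|c-t|^2/2}$. Fix a unit vector $\omega$.

*Step 1. Two clusters.* Let $B^0=(-\omega,-a\omega,a\omega,\omega)$, where $0<a<1$. At bandwidth 1, the Hessian of the logarithm of its density estimate is $-I$ plus the covariance matrix of a distribution charging all four points. This is negative definite. So the mode is unique, nondegenerate and equal to 0, and

$$H_n(B^0)=2e^{-1/2}+2e^{-a^2/2}.$$

This equals 3 for some $a\in(0,1)$, and then $H_j(B^0)<3$ for $j<n$. Decreasing $a$ slightly, we obtain $\varepsilon\in(0,1)$ with

$$H_n(B^0)>3+\varepsilon,\qquad H_j(B^0)<3-\varepsilon\quad(j<n).$$

Let $A^0=(a_i^0)$ consist of $n-4\ge3$ points. Three nearly coincide, and any others are far from these and from each other. We can arrange that, for every $j$, the mode $t_j^0$ of $A^0$ is unique and nondegenerate and $|H_j(A^0)-3|<\varepsilon$. These conditions are open, and the modes depend analytically on the points. Apply the nonsingularity of (4.3) to $n-4$ points and the first $n-4$ bandwidths. After a perturbation, the block matrix

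$$\big[\psi_j'(a_i^0-t_j^0)\big]_{j,i\le n-4}\tag{4.5}$$

is invertible.

Choose small balls $O_j$ about $t_j^0$ for $j<n$, and $O_n$ about 0. Consider samples $(A,B+D\omega)$, where $(A,B)$ lies in a sufficiently small neighborhood $\mathcal V$ of $(A^0,B^0)$ and $D$ is large. The height inequalities and nondegeneracy show that the mode at bandwidth $h_j$ is the only critical point in $O_j$ if $j<n$, and the only one in $O_n+D\omega$ if $j=n$. Hence, for two such samples $x$ and $y$ with $t=T(x)$, we have $T(y)=t$ whenever

$$\sum_i\psi_j(y_i-t_j)=0,\qquad j=1,\dots,n.\tag{4.6}$$

*Step 2. The first $n-1$ equations.* Write $B=(q_1,\dots,q_4)$ and $\xi=(A,q_1,q_2,q_3)$. With $t_j\in O_j$ held fixed, let $\Psi(\xi,q_4)$ be the vector of the first $n-1$ left sides in (4.6). We claim that, as $D\to\infty$, uniformly in $\mathcal V$ and the $t_j$,

$$\partial_\xi\Psi\,\dot\xi+\partial_{q_4}\Psi\,\dot q_4=0\quad\text{implies}\quad|\dot\xi|\le o(1)|\dot q_4|.\tag{4.7}$$

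By (4.5), the first $n-4$ equations give

$$|\dot A|\le\exp\{-s_{n-4}D^2/2+O(D)\}\sum_l|\dot q_l|.\tag{4.8}$$

For $k,l\le4$, put $\sigma_k=s_{n-4+k}$ and $\delta_l=\omega\cdot q_l$. The $\sigma_k$ decrease, and the $\delta_l$ increase with gaps bounded away from zero. For $k\le3$, divide equation $j=n-4+k$ by $\exp\{-\sigma_kD^2/2+\sigma_kD\,\omega\cdot t_j\}$ and use (4.8). For some $c>0$,

$$\sum_{l=1}^4e^{-\sigma_k\delta_lD}M_{kl}\dot q_l=O(e^{-cD^2})\sum_l|\dot q_l|,\tag{4.9}$$

where the matrices $M_{kl}$ and their inverses are $O(D^2)$.

Define $\kappa_1=0$ and $\kappa_{l+1}=\kappa_l+\frac12(\sigma_l+\sigma_{l+1})(\delta_{l+1}-\delta_l)$. The sequence $l\mapsto\sigma_k\delta_l-\kappa_l$ has a strict minimum at $l=k$, with a uniform margin. In terms of $v_l=e^{-\kappa_lD}\dot q_l$, equation (4.9) therefore gives $|v_k|\le o(1)\sum_l|v_l|$ for $k\le3$. Hence $|v_k|\le o(1)|v_4|$. Since $\kappa_k<\kappa_4$, this and (4.8) prove (4.7). Taking $\dot q_4=0$ also shows that $\partial_\xi\Psi$ is invertible.

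Take $\mathcal V$ to be a product of balls $\mathcal X\times\mathcal Q$. Let $x$ have coordinates $(\xi,q_4)$, with $\xi$ in the concentric ball of half the radius of $\mathcal X$, and let $t=T(x)$. Continue the solution of $\Psi=0$ along segments in $\mathcal Q$ starting from $q_4$. By (4.7), it stays in $\mathcal V$ for large $D$. We obtain a continuous map $p\mapsto\xi(p)$ on $\mathcal Q$ such that

$$\Psi(\xi(p),p)=0,\qquad\sup_p|\xi(p)-\xi|=o(1).$$

*Step 3. The last equation.* Put $\tilde t=t_n-D\omega$. For the sample with coordinates $(\xi(p),p)$, the last equation of (4.6), minus the same equation for $x$, reads

$$\psi_n(p-\tilde t)=\psi_n(q_4-\tilde t)+R(p),\tag{4.10}$$

where $R$ is continuous and tends to zero uniformly as $D\to\infty$.

Choose $\rho<1<\rho^*$ close to 1 with $\psi_n(\rho\omega)=\psi_n(\rho^*\omega)$. This is possible because $re^{-r^2/2}$ has a strict maximum at $r=1$. The map $\psi_n$ is locally invertible at $\rho^*\omega$.

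Let $(A,B)$ range over a sufficiently small neighborhood of $(A^0,\rho B^0)$, and fix $D$ sufficiently large. Then $\tilde t$, $q_4-\rho\omega$ and $R$ are as small as desired. After applying the local inverse of $\psi_n$, Brouwer's theorem gives a solution $p$ of (4.10) near $\rho^*\omega$. The resulting sample $y$ satisfies $T(y)=T(x)$. It is not a rearrangement of $x$, because $p+D\omega$ is not a point of $x$.

*Step 4. Null sets.* We have found an open set of samples $x$ having such a partner $y$. By Theorem 5.2, a partner can be chosen definably and analytically on a ball $U$. Proposition 4.2 gives

$$\dim y(U)\ge\dim T(y(U))=\dim T(U)=N.$$

So $y$ is a diffeomorphism on a smaller ball. Given any null set, we can therefore find $x$ such that both $x$ and $y(x)$ lie outside it. □

## 5. Appendix

The first theorem is Theorem 3 of [3], specialized to the field of quotients of analytic functions on a ball.

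**THEOREM 5.1** (Ax). *Let $\eta_1,\dots,\eta_r$ be analytic functions on an open ball that are linearly independent over $\mathbf Q$ modulo constants. Then*

$$\operatorname{trdeg}_{\mathbf C}\mathbf C(\eta_1,\dots,\eta_r,e^{\eta_1},\dots,e^{\eta_r})\ge r+\operatorname{rank}(\eta).$$

**COROLLARY 5.1.** *If, in addition, $g$ is an analytic map of rank $\rho$ on the same ball, then $\operatorname{trdeg}_{\mathbf C}\mathbf C(g,\eta,e^\eta)\ge r+\rho$.*

**PROOF.** Choose coordinates $g_1,\dots,g_\rho$ of $g$ with independent differentials. For all but countably many real $c$, the functions $\eta_1,\dots,\eta_r,cg_1,\dots,cg_\rho$ are linearly independent over $\mathbf Q$ modulo constants. Theorem 5.1 gives transcendence degree at least $r+2\rho$ for these functions and their exponentials. Deleting the $e^{cg_l}$ lowers it by at most $\rho$. □

A set or map is *definable* if it can be described by a first-order formula involving real constants, arithmetic, inequalities and the exponential function. The following facts combine Wilkie's theorem [14], analytic cell decomposition [13], and the theory of dimension and definable choice in [12].

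**THEOREM 5.2.** (a) *A definable set is a finite union of definable real-analytic cells. In particular, a definable subset of $\mathbf R^N$ either contains a ball, or is null and has dimension less than $N$. An infinite definable set has positive dimension.*

(b) *A definable family of nonempty sets has a definable selection. A definable map on an open set is analytic outside a relatively closed null set.*

(c) *Definable maps do not increase dimension. If a definable map onto a set of dimension $k$ has all fibres of dimension at least $l$, its domain has dimension at least $k+l$.*

(d) *For a nonempty definable set $F$, $\dim(\bar F\setminus F)<\dim F$.*

The next proposition is where the proof of Theorem 2.1 uses the distinctness of the bandwidths.

**PROPOSITION 5.1.** *Let $\beta_1,\dots,\beta_m$ be distinct and positive, let $\ell\in\mathbf R^m$, and let $\Lambda(s)=1/(1+e^{-s})$. Suppose a subspace $V\subset\mathbf R^m$ satisfies*

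$$\big(\beta_j[\Lambda(\ell_j+v_j)-\Lambda(\ell_j)]\big)_{j\le m}\in V\qquad\text{for all }v\in V.\tag{5.1}$$

*Then $V$ is spanned by coordinate vectors.*

**PROOF.** Let $J$ be the set of coordinates that do not vanish identically on $V$. Suppose that, for distinct $j,k\in J$ and a sign $\epsilon$, we had $\ell_j=\epsilon\ell_k$ and $v_j=\epsilon v_k$ throughout $V$. Apply the latter relation to the vector (5.1). Since $\Lambda(-s)=1-\Lambda(s)$, it gives $\beta_j=\beta_k$, which is excluded.

By avoiding finitely many proper subspaces, we can therefore choose $v\in V$ such that the functions $\tau\mapsto\ell_j+\tau v_j$, $j\in J$, are nonconstant and no two agree up to sign.

The functions $\Lambda(\ell_j+\tau v_j)-\Lambda(\ell_j)$, $j\in J$, are then linearly independent. Indeed, in a nontrivial relation take a term with $|v_j|$ largest. It has a pole at $\tau=-\ell_j/v_j+\pi\sqrt{-1}/|v_j|$, which no other term in the relation shares. So the vectors (5.1) obtained from the multiples $\tau v$ span $\mathbf R^J$, and $V=\mathbf R^J$. □

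**PROPOSITION 5.2.** *Let $n\ge3$, and let $E$ and $E'$ be $n\times(n+1)$ matrices of units in $\mathcal R=\mathbf C[z_1^{\pm1},\dots,z_r^{\pm1}]$. Suppose that, in each matrix, the first row consists of ones and the remaining entries are algebraically independent. Form $W$ and $W'$ by dividing each column by its sum. If $W$ and $W'$ have the same kernel over $\mathbf C(z)$, then they differ by a permutation of rows.*

**PROOF.** Let $Z_j$ be the sum of column $j$ of $E$, and let $\Delta_j$ be the determinant of $E$ with that column deleted. Use primes for $E'$. The kernel of $W$ is spanned by $((-1)^jZ_j\Delta_j)_j$. Hence

$$Z_j\Delta_j\,Z_k'\Delta_k'=Z_k\Delta_k\,Z_j'\Delta_j'.\tag{5.2}$$

The entries of $E$ below the first row define a map from the torus $\mathbf T=(\mathbf C^*)^r$ to $\mathbf T_0=(\mathbf C^*)^{(n-1)(n+1)}$. By independence, this map is a translate of a surjective homomorphism, so preimages preserve codimension. The same holds for $E'$.

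As polynomials on $\mathbf T_0$, the $Z_j$ and $\Delta_j$ are irreducible and pairwise nonassociate. For $\Delta_j$, irreducibility follows by subtracting one column from the others, which leaves a generic determinant of order $n-1$. Thus, for $j\ne k$, the elements $Z_j\Delta_j$ and $Z_k\Delta_k$ are coprime in $\mathcal R$, and likewise with primes. By (5.2) and unique factorization,

$$Z_j\Delta_j\ \text{ and }\ Z_j'\Delta_j'\ \text{ are associates in }\mathcal R.\tag{5.3}$$

We next show that $Z_j$ and $\Delta_j'$ are coprime. Otherwise their zero sets in $\mathbf T$ share an irreducible hypersurface $Y$. Let $G$ be the identity component of the subgroup of $\mathbf T$ that leaves column $j$ of $E$ unchanged. It has codimension $n-1$. Being connected, it preserves each component of $\{Z_j=0\}$, and so it preserves $Y$.

By dimension, the image of $Y$ under $E'$ is dense in the irreducible determinant hypersurface of $\mathbf T_0$. That hypersurface is therefore preserved by the image $G'$ of $G$ under the associated homomorphism. This subgroup has codimension at most $n-1$.

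Each element of $G'$ must multiply the determinant by a scalar. So the $n!$ monomials of the determinant define the same character of $G'$. Their exponents are the permutation matrices with the first row deleted, and these have affine span of dimension $(n-1)^2$. Hence $G'$ has codimension at least $(n-1)^2>n-1$, a contradiction.

By symmetry, $Z_j'$ and $\Delta_j$ are also coprime. It follows from (5.3) that $Z_j$ and $Z_j'$ are associates. Each is a sum of $n$ terms with distinct monomials. Comparing terms gives a permutation $\pi_j$ such that $w_{ij}'=w_{\pi_j(i)j}$.

It remains to show that $\pi_j$ does not depend on $j$. Fix $i$. The common kernel gives

$$\sum_j(-1)^jE_{\pi_j(i)j}\,\Delta_j=0.$$

This is a polynomial identity in the entries of $E$. It is homogeneous in each column, so it also holds without the normalization of the first row. Let $L_k=\{v\in\mathbf C^{n+1}:v_{n+1}=v_k\}$. The identity says that any $n+1$ vectors, the $j$th chosen from $L_{\pi_j(i)}$, are linearly dependent.

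Suppose two of these hyperplanes differ. Choose independent vectors from the other $n-1$, one at a time. In the two-dimensional quotient by their span, the two remaining hyperplanes have nonzero images that together span the quotient. The choice can thus be completed to a basis, a contradiction. Hence $\pi_j(i)$ is the same for all $j$. □

## References

[1] ALLEN, B. and KON, M. (2014). The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.

[2] AMÉNDOLA, C. and RODRIGUEZ, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

[3] AX, J. (1971). On Schanuel's conjectures. *Ann. of Math.* **93** 252–268.

[4] CHAUDHURI, P. and MARRON, J. S. (2000). Scale space view of curve estimation. *Ann. Statist.* **28** 408–428.

[5] EDDY, W. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870–882.

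[6] MINNOTTE, M. C. and SCOTT, D. W. (1993). The mode tree: a tool for visualization of nonparametric density features. *J. Comput. Graph. Statist.* **2** 51–68.

[7] OKUNO, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

[8] PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

[9] RAY, S. and LINDSAY, B. G. (2005). The topography of multivariate normal mixtures. *Ann. Statist.* **33** 2042–2065.

[10] ROMANO, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

[11] SONTAG, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12** 553–583.

[12] VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

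[13] VAN DEN DRIES, L. and MILLER, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* **85** 19–56.

[14] WILKIE, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9** 1051–1094.

[15] YUILLE, A. L. and POGGIO, T. (1985). Fingerprints theorems for zero crossings. *J. Opt. Soc. Amer. A* **2** 683–692.
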